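\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\Bx}{\mathcal{B}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\x}{\mathbf{x}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Model Checking Timed Population Models\\ by Extrapolation from Small Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the agents of a stochastic population model, or the automata that monitor them, own clocks that can be reset, the vector of state counts is in general no longer a Markov chain. We show that local-to-global properties can nevertheless be checked, with guaranteed accuracy, at a cost polylogarithmic in the population size. Fix a model whose agents are deterministic timed automata interacting at mass-action rates, a specification given by a deterministic timed automaton with any number of clocks, and a time horizon, all with rational constants. For every initial configuration of $N$ agents, the probability that the number of agents satisfying the specification lies in a given interval can be computed within $2^{-B}$, deterministically, in time polynomial in $B$ and $\log N$. The degree of the polynomial depends on the fixed data. The population need not be in a Gaussian regime. The proof combines an exact counting abstraction for timed agents with a cutoff theorem: for independent, identically distributed initial states, the joint law of the transition counts of $N$ agents is recovered within $2^{-B}$ from populations of size $O((B+\log N)\log N)$, even if the state of an agent is an arbitrary measurable function of its past.
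\end{abstract}

\section{Introduction}
\label{sec:intro}

Epidemics, peer-to-peer protocols and biochemical networks consist of many similar agents that meet at random. A requirement on such a system often has two layers. The first describes the timed behaviour of one agent, for instance that a node is never reinfected shortly after losing its immunity. The second asks how many agents behave in this way.

Bortolussi, Lanciani and Nenzi \cite{BLN} check these \emph{local-to-global} properties by attaching a Deterministic Timed Automaton (DTA) to each agent and applying a central limit or moment closure approximation to the resulting counts. Their DTA has one clock, which is never reset, and their guarantees are asymptotic in the population size $N$. Their conclusion asks for a treatment of resets at the collective level, for moment closure in the presence of the delays that resets create, and for error bounds.

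Resets change the nature of the problem. The exact state contains a number of real variables proportional to $N$, so the usual counting abstraction is lost. There is a second difficulty, unrelated to clocks. If some states are occupied by few agents, as at the start of an epidemic, then some counts are far from Gaussian however large $N$ is. We overcome both difficulties, for mass-action rates and a fixed horizon, by solving a few \emph{small} populations and extrapolating from them.

\medskip
\noindent\textbf{Related Work.}
Fluid model checking was introduced in \cite{BH}. It was extended to one resettable clock in \cite{BL}, where delay differential equations give the limiting satisfaction probability of one agent and the mean number of satisfying agents. Fluid limits with deterministic delays are studied in \cite{BHdelay,Hayden}, and Gaussian approximations are derived in \cite{BG}. These approximations cannot be refined to a prescribed accuracy at a given $N$. Methods for checking a Markov chain against a DTA \cite{DHS,CHKM} work on the explicit state space. For untimed models, the batched exact simulators of \cite{Ber,PD} still cost a power of $N$ per unit of time.

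Expansions in $1/N$ to a fixed order are known for several mean-field systems \cite{GBT,PP,CST}. Chassagneux, Szpruch and Tse \cite{CST} use them for Romberg extrapolation in the number of particles, which is the closest precedent for our cutoffs. Here the order must grow, and the goal is a whole distribution at finite $N$.

We borrow four further ideas. Backward interaction graphs are a standard tool for propagation of chaos \cite{GM}. Stacking the unit intervals of a bounded time domain is used for timed logics by Ouaknine, Rabinovich and Worrell \cite{ORW}, and for delayed quantum feedback by Grimsmo \cite{Grimsmo}. Extracting independent coin flips is a classical route to local limit theorems \cite{McD}. Computing an analytic function from its Taylor coefficients after a change of variable is familiar from Barvinok's interpolation method \cite{BarBook}.

\medskip
\noindent\textbf{Contributions.}
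All results concern mass-action rates and a bounded horizon.
\begin{itemize}
\item For a fixed timed model, fixed timed properties and a fixed horizon, collective probabilities can be computed within $2^{-B}$ in deterministic time polynomial in $B$ and $\log N$ (Theorem~\ref{th:main}). Any number of clocks, resets and local timeouts is allowed. The initial configuration is an arbitrary input, written in binary.
\item We prove cutoff theorems for agents with arbitrary memory and independent, identically distributed initial states. The law of one agent is recovered within $2^{-B}$ from populations of size $O(B)$, and this order is optimal (Theorem~\ref{th:cutoff}, Proposition~\ref{pr:lower}). The joint law of the transition counts is recovered from populations of size $O((B+\log N)\log N)$ (Theorem~\ref{th:collective}). The constants do not deteriorate when states or transitions are rare.
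\item We restore the counting abstraction. The transition counts of a timed model are exactly those of an untimed population model conditioned on a final event (Theorem~\ref{th:fold}). Together with the cutoff, this gives finite linear differential equations for the moments, with an explicit error bound (Remark~\ref{rem:closure}).
\end{itemize}

\medskip
\noindent\textbf{Paper Structure.}
Sections~\ref{sec:models} and~\ref{sec:properties} define models and properties and state the main theorem. Section~\ref{sec:approx} relates large populations to small ones, and Section~\ref{sec:fold} solves the small ones. Section~\ref{sec:collective} passes from moments to collective probabilities. Section~\ref{sec:conc} discusses limitations. All proofs are in the appendix.

\section{Timed Population Models}
\label{sec:models}

Fix an integer horizon $T\ge1$ and finite sets $S_0$ of initial states, $S$ of states and $\Lab$ of labels. A \emph{history} is a sequence
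\[
\omega=(s;(t_1,\alpha_1),\dots,(t_k,\alpha_k)),\qquad s\in S_0,\quad 0<t_1<\dots<t_k<T,\quad \alpha_i\in\Lab .
\]
We write $\omega^{<t}$ for its prefix with times smaller than $t$, and $\omega\cdot(t,\alpha)$ for its extension by a later action.

\begin{definition}[Agent class]
An \emph{agent class} is a measurable map $\sigma(t,\omega)\in S$, giving the state of the agent at time $t$, such that $\sigma(t,\omega)=\sigma(t,\omega^{<t})$.
\end{definition}

\begin{definition}[Population model]
A \emph{population model} consists of an agent class and a finite set $\Tr$ of transitions. A transition $\tau$ has an arity $p$, source states $s_1,\dots,s_p$, labels $\alpha_1,\dots,\alpha_p$ and a rate constant $\kappa_\tau>0$. In a population of size $N$, each ordered $p$-tuple of distinct agents in states $s_1,\dots,s_p$ fires $\tau$ at rate $\kappa_\tau N^{1-p}$. When this happens at time $t$, the $l$-th agent appends $(t,\alpha_l)$ to its history.
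\end{definition}

After renaming, we may assume that a label determines the pair $(\tau,l)$. The history of agent $i$ is denoted by $\omega_i$.

\begin{definition}[Timed agents]
A \emph{timed machine} has finitely many control states and clocks. On a history, it starts with all clocks at zero, in a control state determined by $s$. It reads $\alpha_i$ at time $t_i$. A clock \emph{ticks} whenever its value is a positive integer, and at such an instant the machine reads the set of ticking clocks, before any simultaneous label. The control state and the symbol read determine the next control state and a set of clocks to reset.

An agent class is \emph{timed} if $\sigma(t,\omega)$ is a function of the control state of a timed machine just before $t$. A \emph{timed population model} has a timed agent class and rational rate constants.
\end{definition}

By counting ticks, a machine can evaluate guards that compare clocks with integers, and it can implement timeouts. Rational constants and horizons are handled by rescaling time. Machines without clocks give the models of \cite{BLN} with mass-action rates.

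\medskip
\noindent\textbf{Running Example.}
We modify the network epidemic of \cite{BLN}. An infected node passes the worm to each susceptible node at rate $\kappa_{\mathit{inf}}/N$, and is patched at rate $\kappa_{\mathit{patch}}$. Patching resets a clock. The node then stays immune for exactly five time units, after which it becomes susceptible again.

\medskip
We use the following construction of the dynamics. Let $r$ bound the arities. Let $\lambda$ be an integer that is at least twice the sum of the rate constants of the transitions from any given tuple of source states. For $p\le r$, each ordered $p$-tuple of distinct agents holds \emph{meetings} at the times of an independent Poisson process of rate $\lambda N^{1-p}$. Each meeting carries an independent uniform variable and an independent fair coin. Given the states of the participants, the uniform variable \emph{selects} each transition $\tau$ from those states with probability $2\kappa_\tau/\lambda$, and otherwise selects nothing. The selected transition fires if the coin shows heads. Thus meetings are independent of states, and each agent attends them at rate at most $\beta=\lambda r^2$.

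We consider two kinds of initial condition. A \emph{configuration} $\x_0\in\mathbb N^{S_0}$ prescribes how many agents start in each state. Under an \emph{independent start}, the initial states are independent with a common law $x$. Sections~\ref{sec:approx}--\ref{sec:collective} use an independent start, and configurations are recovered at the end by conditioning.

Under an independent start, fix a state $s_*$ maximising $x_s$. Let $X_s$ be the number of agents that start in $s$, and let $Z_\tau$ be the number of firings of $\tau$ before $T$. The \emph{counting vector} is
\[
V=V^{(N)}=\big((X_s)_{s\ne s_*},(Z_\tau)_{\tau\in\Tr}\big)\in\Z^d,\qquad d=|S_0|-1+|\Tr| .
\]
The letters $C,c,\delta$ denote positive constants that depend only on $r,\lambda,T,|S_0|,|\Tr|$, and may change between occurrences. They never depend on $\sigma$, $x$ or $N$. Logarithms are in base two.

\section{Individual and Collective Properties}
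\label{sec:properties}

\begin{definition}[Local property]
A \emph{local property} is a measurable map $g$ from histories to $\{0,1\}$. It is \emph{timed} if $g(\omega)$ is a function of the control state of a timed machine just before $T$. Its \emph{count} is $K=\sum_{i=1}^Ng(\omega_i)$.
\end{definition}

A DTA that observes the actions and states of a timed agent defines a timed property, by a product construction. The individual satisfaction probability is $\E K/N$. A collective path property in the sense of \cite{BLN} compares $\P(K\in I)$, for an interval $I$, with a threshold.

\begin{example}
In the running example, let $g$ state that the node is reinfected within one time unit of losing its immunity. Start with one infected node and $N-1$ susceptible nodes. Then $K$ remains of order one as $N$ grows, so the fluid and central limit approximations say nothing about its law.
\end{example}

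\begin{theorem}
\label{th:main}
Fix a timed population model, the horizon $T$, and timed properties $g_1,\dots,g_q$ with counts $K_1,\dots,K_q$. There is a deterministic algorithm that takes a configuration $\x_0$ of $N\ge2$ agents, integer intervals $I_1,\dots,I_q\subseteq[0,N]$ and an integer $B\ge1$, and computes
\[
\P_{\x_0}(K_1\in I_1,\dots,K_q\in I_q)\qquad\text{and}\qquad \E_{\x_0}K_l/N\quad(1\le l\le q)
\]
with additive error at most $2^{-B}$, using $(B+\log N)^{O(1)}$ bit operations. The exponent depends on the fixed data.
\end{theorem}

Being in a given state at a fixed rational time is a timed property. The theorem therefore also computes the transient distribution of the state counts of a model with delays.

The fluid algorithm of \cite{BLN} terminates for almost all thresholds. For a single collective operator, we obtain the analogous statement for the finite population itself, with a polynomial time bound.

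\begin{corollary}
\label{cor:exact}
Fix a timed population model, the horizon and a timed property. For Lebesgue-almost every $p\in[0,1]$, one can decide whether $\P_{\x_0}(K\in I)\ge p$ for all inputs $(\x_0,I)$, in time polynomial in $\log N$, given access to the binary digits of $p$.
\end{corollary}

\section{Stochastic Approximation by Small Populations}
\label{sec:approx}

In this section the agent class is arbitrary, and the constants depend only on $r,\lambda,T$. Sample $j$ agents uniformly \emph{with replacement}, and let $\HH_j^{(N)}$ be the joint law of their histories. The initial law $x$ is the same for all population sizes. For a signed or complex measure, put $\|\nu\|=\sup_{|f|\le1}|\int f\,d\nu|$.

\begin{theorem}
\label{th:expansion}
Under an independent start, there are signed measures $\nu_{j,k}$, independent of $N$, such that for all $j,m,N\ge1$,
\[
\Big\|\HH_j^{(N)}-\sum_{k=0}^{m-1}\nu_{j,k}N^{-k}\Big\|\le C^j\Big(\frac{Cm}{N}\Big)^m .
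\]
\end{theorem}

We write $\HH_j^{(\infty)}=\nu_{j,0}$ for the fluid limit. The remainder is already exponentially small when $N$ is a large multiple of $m$. We can therefore eliminate the unknown coefficients by interpolation. For positive integers $a,m$, put
\[
n_i=a(m+i),\qquad w_i(N)=\prod_{l\ne i}\frac{1/N-1/n_l}{1/n_i-1/n_l}\qquad(1\le i,l\le m).
\]

\begin{theorem}
\label{th:cutoff}
There is an integer $a=a(r,\lambda,T)$ with the following property. Under an independent start, for $1\le j\le m$ and $am\le N\le\infty$,
\begin{equation}
\label{eq:cutoff}
\Big\|\HH_j^{(N)}-\sum_{i=1}^mw_i(N)\HH_j^{(n_i)}\Big\|\le100^{-m},\qquad \sum_{i=1}^m|w_i(N)|\le22^m .
\end{equation}
If $N$ is finite and $f$ is a monic monomial of degree $j$, then also
\begin{equation}
\label{eq:moments}
\Big|\E f(V^{(N)}/N)-\sum_{i=1}^mw_i(N)\,\E f(V^{(n_i)}/n_i)\Big|\le(Cj)^j\,2^{-m}.
\end{equation}
\end{theorem}

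For $j=1$, this says that populations of size $O(B)$ determine the satisfaction probability of any local property within $2^{-B}$, for all $N$ at once. The weights do not depend on the property. The linear dependence on $B$ cannot be improved.

\begin{proposition}
\label{pr:lower}
For every $m\ge1$ there is a model without clocks, with one initial state, $r=\lambda=2$ and $T=1$, and there are two local properties, whose satisfaction probabilities agree at all sizes $n\le m$ and differ by $2^{-m-1}$ in the fluid limit.
\end{proposition}

\section{Model Checking Small Timed Populations}
\label{sec:fold}

The region construction for $n$ timed agents has size exponential in $n$, which would cancel the gain from the cutoff. We need a method that is polynomial in $n$.

Write each time as $t=\ell+\varphi$, with \emph{layer} $\ell\in\{0,\dots,T-1\}$ and \emph{phase} $\varphi\in[0,1)$. Almost surely, the phases of the meetings are distinct and nonzero. We process the meetings in order of phase. In this order the state of a participant is not yet known, so we guess it and verify the guess at the end.

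A \emph{folded record} of an agent consists of its initial state, followed by one letter $(\ell,s,\alpha)$ for each of its meetings, in order of increasing phase. Here $\ell$ is the layer, $s\in S$ is a \emph{claimed} state, and $\alpha\in\Lab\cup\{\bot\}$, where $\bot$ means that nothing fires. Once phases are chosen, the letters with $\alpha\ne\bot$ define a history $\omega$. The record is \emph{valid} if every claim equals $\sigma(t,\omega)$ at the time $t$ of its meeting.

\begin{proposition}
\label{pr:regular}
For a timed agent class, validity does not depend on the choice of increasing nonzero phases, and the valid records are recognised by a deterministic finite automaton. The automaton can be chosen so that its final state also determines the values of any fixed finite list of timed properties.
\end{proposition}

An \emph{outcome} $o$ for $(s_1,\dots,s_p)$ is either a transition from these source states, or the idle outcome. The idle outcome has all labels $\bot$, and its rate constant $\kappa_o$ is $\lambda$ minus the sum of the rate constants of those transitions.

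\begin{definition}[Folded model]
The agents of the \emph{folded model} are copies of the automaton of Proposition~\ref{pr:regular}, each having read an initial state drawn independently from $x$. For every $p\le r$, layer $\ell$, tuple $(s_1,\dots,s_p)$ and outcome $o$ for it, each ordered $p$-tuple of distinct agents fires at rate $\kappa_on^{1-p}$, whatever its automaton states. The $l$-th participant then reads $(\ell,s_l,\alpha_l)$. The model runs for one time unit, and $Z_\tau$ counts the firings with outcome $\tau$.
\end{definition}

\begin{theorem}
\label{th:fold}
For a timed population model with an independent start, $V^{(n)}$ has the law of the vector $((X_s)_{s\ne s_*},(Z_\tau)_\tau)$ of the folded model, conditioned on all $n$ agents ending in accepting states. For a fixed model and horizon and rational $x$, the mixed moments of $V^{(n)}/n$ of order at most $J$ can be computed within $2^{-B}$ in time polynomial in $n$, $J$, $B$ and the bit size of $x$.
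\end{theorem}

\begin{remark}
\label{rem:closure}
The state counts of the folded model form a finite Markov chain, and its final state determines the count $K$ of a timed property. Solve its Kolmogorov equations at the sizes $n_1,\dots,n_m$. By \eqref{eq:cutoff}, this gives the moments of $K/N$ up to order $m$ within $100^{-m}$, for all $N\ge am$. These equations serve the purpose of a moment closure. They are linear, contain no delays, and do not involve $N$.
\end{remark}

\section{Model Checking Collective Properties}
\label{sec:collective}

\subsection{Synchronisation of Agents and Properties}

Timeouts can change the verdict of an agent when no transition fires. We account for this by letting the state of an agent predict the verdict it would receive if it never acted again.

\begin{proposition}
\label{pr:refine}
Given a timed population model and timed properties $g_1,\dots,g_q$, there is a timed population model with the same initial states and, after forgetting part of the labels, the same joint law of histories, in which almost surely
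\[
(K_1,\dots,K_q)=\sum_{s\in S_0}\Delta_sX_s+\sum_\tau\Delta_\tau Z_\tau
\]
for fixed vectors $\Delta_s,\Delta_\tau\in\Z^q$.
\end{proposition}

It remains to compute the law of the counting vector.

\subsection{Uniform Bounds for the Counting Vector}

Let $\mu_i=\E V_i$ and $v(\theta)=\sum_i\mu_i\theta_i^2$. Each mean may lie anywhere between $0$ and $CN$. The next two results control the spread and the smoothness of $V_i$ on the same scale $1+\sqrt{\mu_i}$. They hold for every agent class and every independent start.

\begin{proposition}
\label{pr:bernstein}
For all $i$ and all integers $k\ge1$, we have $\|V_i-\mu_i\|_k\le C(\sqrt{k\mu_i}+k)$, where $\|\cdot\|_k$ is the $L^k$ norm. Consequently, for $\theta\in[-\pi,\pi]^d$,
\begin{equation}
\label{eq:mgf}
\E\exp\big(\delta\,|\theta\cdot(V-\mu)|\big)\le Ce^{Cv(\theta)}.
\end{equation}
\end{proposition}

\begin{proposition}
\label{pr:decay}
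For $\theta\in[-\pi,\pi]^d$, we have $|\E e^{\ii\theta\cdot V}|\le Ce^{-cv(\theta)}$.
\end{proposition}

Because the two scales match, few Fourier coefficients matter. The moment series for such a coefficient can diverge, since a rare count can have a geometric tail. However, \eqref{eq:mgf} gives analyticity in a strip of \emph{constant} width, which is enough to resum the series.

\subsection{The Model Checking Algorithm for Collective Properties}

The input is $N\ge2$, a precision $B\ge1$, and access to the moments of small populations. Fix a rational $\delta$ for which \eqref{eq:mgf} holds. With integer constants $C_1,\dots,C_5$ chosen in the proof, put
\[
h=C_1(B+\lceil\log N\rceil),\qquad J=C_4h,\qquad m=C_5h\lceil\log N\rceil .
\]

\begin{enumerate}
\item \textbf{Extrapolation of moments.} If $N<am$, read the mixed moments of $V^{(N)}/N$ up to order $J$. Otherwise, read those of $V^{(n_i)}/n_i$ and combine them as in \eqref{eq:moments}. All moments are read with error at most $2^{-6m}$.

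\item \textbf{Choice of a box.} From the first moments, obtain integers $\bar v_i\ge0$ with $|\bar v_i-\mu_i|\le1$. Put $R_i=C_2(\lceil\sqrt{h\bar v_i}\rceil+h)$ and $M_i=2R_i+1$. Let $\Bx=\{z\in\Z^d:|z_i-\bar v_i|\le R_i\text{ for all }i\}$.

\item \textbf{Computation of Fourier coefficients.} Let $\Theta_0$ consist of the vectors $\theta=(2\pi l_i/M_i)_i$ with integers $|l_i|\le\min(R_i,C_3h)$. Let $\chi_j$ be the value at $\zeta_0=\tanh(1/\delta)$ of the Taylor polynomial of degree $J$ of $(\delta\operatorname{artanh}\zeta)^j$ at zero. For $\theta\in\Theta_0$, use the moments of Step 1 to evaluate
\begin{equation}
\label{eq:resum}
\sum_{j=0}^J\chi_j\frac{\ii^j}{j!}\,\E\big(\theta\cdot(V-\bar v)\big)^j ,
\end{equation}
and call the result $\hat\Phi(\theta)$.

\item \textbf{Inversion.} Return the function that vanishes outside $\Bx$ and is given on $\Bx$ by
\[
\hat p(z)=\frac1{|\Bx|}\sum_{\theta\in\Theta_0}\hat\Phi(\theta)\,e^{-\ii\theta\cdot(z-\bar v)} .
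\]
It is represented by the box and the list of coefficients.
\end{enumerate}

\begin{theorem}
\label{th:collective}
For every population model with an independent start, the algorithm returns $\hat p$ with
\[
\sum_{z\in\Z^d}\big|\P(V^{(N)}=z)-\hat p(z)\big|\le2^{-B}.
\]
It reads only moments of order $O(B+\log N)$ of populations of size $O((B+\log N)\log N)$, and it runs in time polynomial in $B+\log N$. All constants depend only on $r,\lambda,T,|S_0|,|\Tr|$.
\end{theorem}

To obtain Theorem~\ref{th:main}, we take $x=\x_0/N$, supply the moments by Theorem~\ref{th:fold}, and condition on the initial counts being $\x_0$. The uniformity in $x$ is essential here, since $x$ can have entries as small as $1/N$.

\section{Conclusion}
\label{sec:conc}

For a fixed mass-action model, property and horizon, neither clock resets nor rare states prevent collective model checking in time polynomial in the number of digits of the population size and of the answer. Folding gives a counting abstraction for timed agents, and the cutoff shows that it is needed only at polylogarithmic sizes.

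The result is a complexity bound, and we make no claim of practical efficiency. The exponent involves the size of the folded automaton, which can grow at least exponentially with $T$, and the constants also grow rapidly with $T$. The error is additive, so the result does not give efficient relative estimates of probabilities exponentially small in $N$. We have not treated nested probabilistic operators, general Lipschitz rates, or timeouts that synchronise several agents.

\appendix
\section{Proofs}

We prove the results of Sections~\ref{sec:approx}--\ref{sec:collective} in order, and then Theorem~\ref{th:main} and Corollary~\ref{cor:exact}.

\bigskip
\noindent\textbf{Theorem~\ref{th:expansion}} (expansion in $1/N$).

\begin{proof}
\emph{Backward exploration.} Start at time $T$ with the sampled agents marked as discovered, and move backwards in time. Record every meeting that involves a discovered agent, and mark its other participants as discovered. Number the agents in order of discovery, breaking ties by position. The resulting \emph{diagram} consists of the pattern of equalities among the $j$ samples, and of the times and numbered participants of the recorded meetings.

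Given the diagram, the initial states, uniform variables and coins are independent with their original laws. Every earlier meeting of a participant of a recorded meeting is itself recorded. Hence these data determine the $j$ histories, by a rule that does not involve $N$. Applying a probability kernel does not increase the norm, so it suffices to expand the law of the diagram.

Put $u=1/N$. The probability $\pi(u)$ of an equality pattern is a product of $j$ factors. If $k$ distinct agents have been sampled so far, the next factor is $u$ for repeating a specified one and $1-ku$ for a new one.

A \emph{step} of the exploration specifies an arity $p$ and places $p'\ge1$ distinct discovered agents in specified positions, the other positions being filled by new agents. With $k$ agents discovered, its rate is
\[
\rho(u)=\lambda u^{p'-1}\prod_{i=0}^{p-p'-1}\big(1-(k+i)u\big).
\]
Let $R_k(u)$ be the sum of these rates over all steps, and let $k(t)$ be the number of agents discovered after exploring for time $t$. The diagram has density
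\[
D_u=\pi(u)\prod_{\text{steps}}\rho(u)\;\exp\Big(-\int_0^TR_{k(t)}(u)\,dt\Big)
\]
with respect to counting measure on its discrete data and Lebesgue measure on its times. At $u=1/N$ this formula correctly gives zero to diagrams with more than $N$ agents. For each diagram it is an entire function of $u$. Define the \emph{level} of a diagram as $\max(j,k(T))$, and let $F_L(u)$ be the measure with density $D_u$ restricted to level $L$.

\emph{A growth bound.} Suppose that a nondecreasing jump process $k(t)$ starts from at most $j$, has jumps of size at most $r$, and jumps at rate at most $\beta'k(t)$. Put $\vartheta(t)=r^{-1}e^{-2r\beta't}$. Since $e^y-1\le2y$ on $[0,1]$, we have $\vartheta'+\beta'(e^{r\vartheta}-1)\le0$. Thus $e^{\vartheta(t)k(t)}$ is a supermartingale. With $\gamma=\vartheta(T)\le1$, Markov's inequality gives
\begin{equation}
\label{eq:growth}
\P\big(\max(j,k(T))\ge L\big)\le e^{j-\gamma L}.
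\end{equation}
For $L\le j$ this is trivial.

\emph{Complex values of $u$.} Let $k\le L$ and $|u|\le1/L$. There are at most $Ck^{p'}$ steps with $p'$ discovered participants. For $p'=1$ we have $|\rho(u)-\rho(0)|\le Ck|u|$. For $p'\ge2$ we have $\rho(0)=0$ and $|\rho(u)|\le C|u|^{p'-1}$. As $k|u|\le1$, there is a constant $C_0$ with
\[
\sum_{\text{steps}}|\rho(u)-\rho(0)|\le C_0k^2|u| .
\]
The numbers $\rho(0)$ are nonnegative, with sum at most $\beta k$. Setting $\beta'=\beta+C_0$, we obtain
\[
\sum|\rho(u)|\le\beta'k,\qquad \sum|\rho(u)|-\operatorname{Re}R_k(u)\le2C_0L^2|u| .
\]
For $L\ge j$ we also have $\sum_{\text{patterns}}|\pi(u)|\le(1+2j|u|)^j\le3^j$.

On level $L$, it follows that $|D_u|$ is at most $|\pi(u)|e^{2C_0TL^2|u|}$ times the density of a genuine Markov exploration. This exploration starts from the given pattern, has step rates $|\rho(u)|$, and is stopped when its size exceeds $L$. It satisfies \eqref{eq:growth}. Choose $\delta\le1$ with $2C_0T\delta\le\gamma/2$. Then
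\[
\|F_L(u)\|\le A_L:=(3e)^je^{-\gamma L/2}\qquad\text{for }|u|\le\delta/L .
\]
The same bound holds at $u=1/N$ for every $N$, by \eqref{eq:growth} for the actual exploration.

\emph{Summation over levels.} Apply Cauchy's formula to $D_u$ on $|u|=\delta/L$ and integrate over diagrams. The $k$-th Taylor coefficient $F_{L,k}$ of $F_L$ has norm at most $A_L(L/\delta)^k$. Put $y=L/(\delta N)$. If $y\le1/2$, the remainder after $m$ terms at $u=1/N$ has norm at most $2A_Ly^m$. If $y>1/2$, its norm is at most
\[
A_L\Big(1+\sum_{k<m}y^k\Big)\le3A_L(2y)^m .
\]
Define $\nu_{j,k}$ as the image of the convergent sum $\sum_LF_{L,k}$ under the kernel from diagrams to histories. The theorem follows from $\sum_{L\ge1}L^me^{-\gamma L/2}\le(Cm)^m$.
\end{proof}

\bigskip
\noindent\textbf{Theorem~\ref{th:cutoff}} (extrapolation).

\begin{proof}
We have $|1/N-1/n_l|\le1/(am)$ and $|1/n_i-1/n_l|\ge|i-l|/(4am^2)$. Therefore
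\[
\sum_i|w_i(N)|\le\sum_i\frac{(4m)^{m-1}}{(i-1)!\,(m-i)!}=\frac{(8m)^{m-1}}{(m-1)!}\le(8e)^m\le22^m .
\]
Lagrange interpolation is exact on polynomials in $1/N$ of degree less than $m$. Let $C\ge1$ be the constant of Theorem~\ref{th:expansion}. At $N$ and at each $n_i$, the remainder in that theorem has norm at most $C^j(C/a)^m$. Thus the signed measure $\nu$ on the left of \eqref{eq:cutoff} satisfies
\[
\|\nu\|\le(1+22^m)C^j(C/a)^m\le(23C^2/a)^m .
\]
Take $a\ge2300C^2$.

Each coordinate of $V$ has the form $\sum_iz(\omega_i)$, where $z$ either indicates an initial state or counts the occurrences of the first label of a transition. Hence $\E f(V^{(n)}/n)=\int F\,d\HH_j^{(n)}$, where $F$ is a product of $j$ such functions. Each factor is stochastically dominated by one plus a Poisson variable of mean $\beta T$. H\"older's inequality gives $\int F^2d\HH_j^{(n)}\le(Cj)^{2j}$ for all finite $n$. By the Cauchy--Schwarz inequality,
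\[
\Big|\int F\,d\nu\Big|^2\le\|\nu\|\int F^2\,d|\nu|\le100^{-m}\,23^m(Cj)^{2j},
\]
which proves \eqref{eq:moments}.
\end{proof}

\bigskip
\noindent\textbf{Proposition~\ref{pr:lower}} (optimality of the individual cutoff).

\begin{proof}
Take the states $0,\dots,m+1$, with all agents starting in state $1$. For $i,j\ge1$, an ordered pair in states $(i,j)$ moves to $(\min(i+j,m+1),0)$, with rate constant $1$. The sum of the states never increases. Thus the property of ending in state $m+1$ has probability zero for $n\le m$, as does the property that is always false.

By Kurtz's theorem \cite{Kurtz}, the state fractions converge to the solution of the fluid equations. The fraction $y$ of agents in nonzero states solves $y'=-y^2$, so $y=1/(1+t)$. For $1\le k\le m$, the fraction in state $k$ solves $y_k'=\sum_{i+j=k}y_iy_j-2y_ky$, where $i,j\ge1$. Hence $y_k=t^{k-1}/(1+t)^{k+1}$. At time $1$, the fraction in state $m+1$ is $\frac12-\sum_{k=1}^m2^{-k-1}=2^{-m-1}$.
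\end{proof}

\bigskip
\noindent\textbf{Proposition~\ref{pr:regular}} (valid records form a regular language).

\begin{proof}
Use one product machine for the agent and the properties. Let $0=\varphi_0<\varphi_1<\dots<\varphi_k<1$ be the phases. Every label, tick and reset occurs at a time $\ell+\varphi_i$, because a tick occurs an integer time after a reset or after time zero. Arrange these times in a table with rows $0\le\ell<T$ and columns $0\le i\le k$. Chronological order is row by row.

In each cell, write the control states before and after that time, the set of ticking clocks, and the set of reset clocks. The run is the unique table obeying the following rules.
\begin{enumerate}
\item Cell $(0,0)$ contains the initial control state and resets all clocks. The control state after a cell is the one before the next cell.
\item A clock ticks in cell $(\ell,i)$ if and only if $\ell\ge1$, the clock ticked or was reset in cell $(\ell-1,i)$, and it is not reset in a cell strictly between the two.
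\item In every cell other than $(0,0)$, the machine processes the ticks, if there are any. It then processes the label of the column, if this is not $\bot$ and its layer is the current row.
\end{enumerate}
Validity compares each claim with the control state before the corresponding cell. The properties are read from the last cell.

None of these conditions involves the values of the phases. Since $T$ is fixed, the content of a column ranges over a finite set, and the conditions are first-order statements about the ordered word of columns. Existential quantification over the table gives a monadic second-order sentence about the record. Such sentences define regular languages of finite words \cite{Buchi}. Take the product of the automata for validity and for the properties.
\end{proof}

\bigskip
\noindent\textbf{Theorem~\ref{th:fold}} (counting abstraction).

\begin{proof}
An \emph{annotated run} lists the initial states and, for each meeting, its time, its participants, their claimed states and an outcome for these claims. Annotate the actual run with the true states. The number of meetings is Poisson with a mean $\Lambda\le\lambda rTn$. Given the past, a meeting has outcome $o$ with probability $\kappa_o/\lambda$. The annotated run therefore has density
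\begin{equation}
\label{eq:density}
e^{-\Lambda}\prod_{\text{agents}}x_{s}\prod_{\text{meetings}}\kappa_on^{1-p}\;\cdot\;\mathbf 1\{\text{all records are valid}\}.
\end{equation}
Splitting times into layers and phases, and sorting by phase, preserves the reference measure. The total firing rate of the folded model is a constant $\Lambda'$. Its runs have the density \eqref{eq:density} with $\Lambda'$ in place of $\Lambda$ and without the indicator. By Proposition~\ref{pr:regular}, the indicator is that of all agents accepting. This proves the first claim.

For the second claim, fix the initial counts, for which there are at most $(n+1)^{|S_0|}$ choices, each with a multinomial probability. Fix also the number $k$ of meetings. Integration over the phases gives $1/k!$. It remains to sum the products of the weights $\kappa_on^{1-p}$ over sequences of $k$ firings.

We do so by dynamic programming on the number of agents in each automaton state and on the vector $(Z_\tau)_\tau$. This is exact, because the number of ordered tuples with prescribed automaton states is a product of falling factorials of those numbers. If the automaton has state set $U$, the table has at most $(n+1)^{|U|}(k+1)^{|\Tr|}$ entries, which are rationals of polynomial bit size.

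Finally, let $\Pi$ be the number of meetings. The coordinates of $V^{(n)}/n$ are at most $1+\Pi$. Runs with $\Pi>k_*$ contribute to a moment of order at most $J$ no more than
\[
\E\big[(1+\Pi)^J;\,\Pi>k_*\big]\le J!\,e^{1-k_*}\,\E e^{2\Pi}\le J!\,e^{Cn-k_*}.
\]
Hence it suffices to treat $k\le k_*=C(n+J+B)^2$ and to evaluate $e^{-\Lambda}$ to polynomially many bits.
\end{proof}

\bigskip
\noindent\textbf{Proposition~\ref{pr:refine}} (synchronisation).

\begin{proof}
Write $g=(g_1,\dots,g_q)$. Extend the state of an agent at time $t$ by the vectors
\[
\Delta_\alpha(t,\omega)=g\big(\omega^{<t}\cdot(t,\alpha)\big)-g(\omega^{<t})\in\{-1,0,1\}^q,\qquad\alpha\in\Lab .
\]
Replace each transition by one copy for each tuple of extended states over its source states, with the same rate constant. This leaves the dynamics unchanged. A copy $\tau$ determines the sum $\Delta_\tau$ of the increments of its participants. Let $\Delta_s$ be the value of $g$ on the history with initial state $s$ and no actions. The formula follows by telescoping along each history.

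We must check that the extended class is timed. Take a product machine for $\sigma$ and $g$, and add a clock that is never reset. Store in the control state the number of ticks of this clock, up to $T$. Store also the order, with ties, in which the clocks will next tick. This order can be maintained, since the clocks that tick or are reset at an instant form the new last class.

These data determine the run up to time $T$ if no further label is read. If no clock ticks at $t$, they also determine the run in which one further label is read at $t$. Thus they determine $\Delta_\alpha(t,\omega)$ outside tick instants. Almost surely no participant of a meeting has a tick at that instant, so we may define the extended class by this machine.
\end{proof}

\bigskip
\noindent\textbf{Proposition~\ref{pr:bernstein}} (concentration at the scale of the mean).

\begin{proof}
Put $\psi(y)=\sqrt{ky}+k$. A \emph{weighted count up to time $t_*$} is specified by a transition $\tau$, a position $l$ and a measurable function $w$ with values in $[0,1]$. It is the sum $Z$ of $w(t,\omega^{<t})$ over the firings of $\tau$ at times $t<t_*$, where $\omega$ is the history of the $l$-th participant. We prove $\|Z-\E Z\|_k\le C\psi(\E Z)$ for all weighted counts. The choice $w=1$ gives $Z_\tau$. For $X_s$, and for any sum of independent $[0,1]$-valued variables, this bound is the moment form of Bernstein's inequality.

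For $f$ with values in $[0,1]$, let
\[
\eta_t(f)=\frac1N\sum_if(\omega_i^{<t}),\qquad\bar\eta_t(f)=\E\eta_t(f),\qquad\xi_t(f)=N\big(\eta_t(f)-\bar\eta_t(f)\big).
\]
We first record three facts.

\emph{(a) The compensator.} The compensator of $Z$ at time $t_*$ is
\[
A=\kappa_\tau\int_0^{t_*}Q_t\,dt+O(1),\qquad Q_t=N\prod_{l=1}^p\eta_t(f_{l,t}).
\]
Here $f_{l,t}$ is the indicator of being in the $l$-th source state at time $t$, multiplied by $w(t,\cdot)$ in the designated position. The $O(1)$ term accounts for tuples with repetitions and is bounded by a constant. Put $y_t=N\prod_l\bar\eta_t(f_{l,t})$ and $Y=\kappa_\tau\int_0^{t_*}y_t\,dt$.

\emph{(b) The martingale part.} Let $0<\vartheta\le1$. Since $e^{\pm\vartheta w}-1\le\pm\vartheta w+\vartheta^2w$, the exponential supermartingale of a counting process gives $\E\exp(\pm\vartheta(Z-A)-\vartheta^2A)\le1$. So the positive part of $\vartheta|Z-A|-\vartheta^2A$ exceeds $y$ with probability at most $2e^{-y}$, and has $L^k$ norm at most $2k$. Hence $\|Z-A\|_k\le\vartheta\|A\|_k+2k/\vartheta$. Optimising over $\vartheta$ gives
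\[
\|Z-A\|_k\le3\psi(\|A\|_k).
\]

\emph{(c) Telescoping.} We have
\[
N\eta_t(f)=N\eta_0(f)+\sum_{\tau,l}\big(Z^+_{\tau,l}-Z^-_{\tau,l}\big),
\]
where the weighted counts $Z^\pm_{\tau,l}$ up to time $t$ evaluate $f$ just after and just before a firing. Each of $N\eta_0(f)$ and $Z^\pm_{\tau,l}$ is at most the sum of $f$ over all prefixes of all the histories $\omega_i^{<t}$. Once a prefix is reached, the agent has no further meeting before $t$ with conditional probability at least $e^{-\beta T}$, and then that prefix equals $\omega_i^{<t}$. Therefore each of these terms has mean at most $e^{\beta T}N\bar\eta_t(f)$.

\emph{A first bound.} Let $a(t_*)$ be the supremum of $\|Z-\E Z\|_k$ over weighted counts up to $t_*$. It is nondecreasing. It is finite because $Z$ is at most the number of meetings. By (c), $\|\xi_t(f)\|_k\le C(\psi(N)+a(t))$. Moreover $|Q_t-y_t|\le\sum_l|\xi_t(f_{l,t})|$ and $A\le CN$. Using (a), (b) and $\|Z-\E Z\|_k\le2\|Z-Y\|_k$, we get
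\[
a(t_*)\le C\psi(N)+C\int_0^{t_*}a(t)\,dt .
\]
Gronwall's lemma gives $a\le C\psi(N)$. Since also $|\xi_t(f)|\le N$, we conclude that
\begin{equation}
\label{eq:subgauss}
\|\xi_t(f)\|_k\le C\sqrt{kN}\qquad\text{for all }k\ge1 .
\end{equation}

\emph{The sharp bound.} Let $b(t_*)$ be one plus the supremum of $\|Z-\E Z\|_k/\psi(\E Z)$ over weighted counts up to $t_*$. It is finite and nondecreasing. By (c),
\[
\|\xi_t(f)\|_k\le Cb(t)\,\psi\big(N\bar\eta_t(f)\big).
\]
Taylor's formula for a product on $[0,1]^p$ gives
\[
\Big|Q_t-y_t-\sum_l\xi_t(f_{l,t})\prod_{l'\ne l}\bar\eta_t(f_{l',t})\Big|\le\frac1N\Big(\sum_l|\xi_t(f_{l,t})|\Big)^2 .
\]
By \eqref{eq:subgauss} with exponents $2k$ and $2$, the right side has $L^k$ norm at most $Ck$ and mean at most $C$. The linear terms have mean zero. Since $\E Z=\E A$, it follows that $|\E Z-Y|\le C$.

All the factors $\bar\eta_t(f_{l,t})$ lie in $[0,1]$, so
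\[
\psi\big(N\bar\eta_t(f_{l,t})\big)\prod_{l'\ne l}\bar\eta_t(f_{l',t})\le\psi(y_t).
\]
Consequently $\|Q_t-y_t\|_k\le Cb(t)\psi(y_t)$. Put $G=1+(\int_0^{t_*}b^2)^{1/2}$. The Cauchy--Schwarz inequality and $\kappa_\tau\le\lambda$ give $\|A-Y\|_k\le CG\psi(Y)$. By (b) and the inequality $\psi(y+y')\le2\psi(y)+y'$, we also have $\|Z-A\|_k\le CG\psi(Y)$. As $\psi(Y)\le C\psi(\E Z)$, taking the supremum yields
\[
b(t_*)^2\le C+C\int_0^{t_*}b(t)^2\,dt .
\]
Gronwall's lemma gives $b(T)\le C$, uniformly in $k$.

For \eqref{eq:mgf}, put $W=\theta\cdot(V-\mu)$. We have shown that $\|W\|_k\le C(\sqrt{kv(\theta)}+k)$. Using $k^k\le e^kk!$, we get
\[
\frac{\E|W|^k}{k!}\le C^k\Big(\frac{v(\theta)^{k/2}}{\sqrt{k!}}+1\Big).
\]
Multiply by $\delta^k$, where $C\delta\le1/2$, and sum over $k$. The result follows from the Cauchy--Schwarz bound $\sum_ky^k/\sqrt{k!}\le\sqrt2\,e^{y^2}$.
\end{proof}

\bigskip
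\noindent\textbf{Proposition~\ref{pr:decay}} (decay of the characteristic function).

\begin{proof}
Since $v(\theta)\le d\max_i\mu_i\theta_i^2$, it suffices to prove the bound $Ce^{-c\mu_i\theta_i^2}$ for each coordinate $i$. For $\gamma\in[0,1]$, put $\gamma_t=\gamma e^{-D(T-t)}$, where $D=\beta re^r$.

\emph{The coordinate $Z_\tau$.} Call a meeting a \emph{candidate} if it selects $\tau$, whatever its coin shows. A candidate is \emph{live} at time $t$ if it has occurred and none of its participants has attended a later meeting by time $t$. Let $Z'_t$ count the candidates so far, and let $L_t$ count the live ones.

Call a meeting \emph{terminal} if it is the last meeting of each of its participants. This depends only on the times and participants of the meetings. The coin of a terminal meeting has no effect on any other meeting. Condition on everything except these coins. The $L_T$ terminal candidates are then determined, and each adds an independent fair bit to $Z_\tau$. Therefore
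\begin{equation}
\label{eq:coins}
|\E e^{\ii\theta\cdot V}|\le\E|\cos(\theta_\tau/2)|^{L_T}\le\E e^{-\theta_\tau^2L_T/8}.
\end{equation}

We claim that $\exp(\gamma_0Z'_t-\gamma_tL_t)$ is a supermartingale. The creation of a candidate adds $\gamma_0-\gamma_t\le0$ to the exponent. An agent belongs to at most one live candidate, so a meeting destroys at most $r$ of them. Meetings that destroy any occur at rate at most $\beta rL_t$. The drift divided by the current value is thus at most
\[
-D\gamma_tL_t+\beta rL_t(e^{r\gamma_t}-1)\le0,
\]
which proves the claim.

Since $Z'_T\ge Z_\tau$, we obtain $\E e^{\gamma_0Z_\tau-\gamma L_T}\le1$. By the Cauchy--Schwarz inequality and \eqref{eq:mgf}, for $\gamma$ below a small constant,
\[
\big(\E e^{-\gamma L_T/2}\big)^2\le\E e^{-\gamma_0Z_\tau}\le Ce^{-\gamma_0\mu_\tau+C\gamma_0^2\mu_\tau}\le Ce^{-\gamma_0\mu_\tau/2}.
\]
Take $\gamma=c\theta_\tau^2$ with $c$ small, and use \eqref{eq:coins}.

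\emph{The coordinate $X_s$.} Now let $L_t$ count the agents with no meeting up to time $t$. The same drift computation shows that $e^{-\gamma_tL_t}$ is a supermartingale, so $\E e^{-\gamma L_T}\le e^{-\gamma_0N}$.

Condition on everything except the initial states of these $L_T$ agents. Each contributes a factor of modulus $\varrho=|\sum_{s'}x_{s'}e^{\ii\theta_{s'}}|$, where $\theta_{s_*}=0$. Since $x_{s_*}\ge1/|S_0|$,
\[
\varrho^2\le1-2x_sx_{s_*}(1-\cos\theta_s)\le e^{-2\gamma}
\]
for $\gamma=cx_s\theta_s^2\le1$, with $c$ small. Thus $|\E e^{\ii\theta\cdot V}|\le e^{-\gamma_0N}$. This is the required bound, because $\mu_s=Nx_s$.
\end{proof}

\bigskip
\noindent\textbf{Theorem~\ref{th:collective}} (collective cutoff).

\begin{proof}
We choose $C_2,C_3,C_4,C_5$ in this order, independently of $C_1$, and choose $C_1$ last.

\emph{The box.} Proposition~\ref{pr:bernstein} with $k=h$ gives $\|V_i-\bar v_i\|_h\le R_i/e$ if $C_2$ is large. Hence $\P(V\notin\Bx)\le de^{-h}$. Let $\Theta$ be the full grid of vectors $(2\pi l_i/M_i)_i$ with $|l_i|\le R_i$, and let $\Phi(\theta)=\E e^{\ii\theta\cdot(V-\bar v)}$. For $z\in\Bx$, discrete Fourier inversion gives
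\[
p_0(z):=\P(V_i\equiv z_i\bmod M_i\text{ for all }i)=\frac1{|\Bx|}\sum_{\theta\in\Theta}\Phi(\theta)e^{-\ii\theta\cdot(z-\bar v)} .
\]
Extended by zero, $p_0$ is within $2de^{-h}$ of the law of $V$ in $\ell^1$.

\emph{Discarded frequencies.} Take $C_3\ge2C_2$. If $\theta\in\Theta\setminus\Theta_0$, then $R_i\ge|l_i|>C_3h$ for some $i$. This forces $\bar v_i>h$, so that $M_i\le7C_2\sqrt{h\bar v_i}$ and $\mu_i\ge\bar v_i/2$. Therefore
\[
v(\theta)\ge\mu_i\theta_i^2\ge\frac h3\Big(\frac{C_3}{C_2}\Big)^2 .
\]
For $C_3$ large, Proposition~\ref{pr:decay} gives $|\Phi(\theta)|\le e^{-h}$.

\emph{Retained frequencies.} We always have $M_i^2\ge h(\bar v_i+1)\ge h\mu_i$. Thus $v(\theta)\le4\pi^2dC_3^2h$ on $\Theta_0$. Put $W=\theta\cdot(V-\bar v)$. By \eqref{eq:mgf}, $\E e^{\delta|W|}\le e^{Ch}$. On the open unit disc, $|\operatorname{Im}\operatorname{artanh}\zeta|<\pi/4$. It follows that
\[
G(\zeta)=\E\exp\big(\ii\delta W\operatorname{artanh}\zeta\big)
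\]
is holomorphic there and bounded by $e^{Ch}$. Moreover $G(\zeta_0)=\Phi(\theta)$.

The Taylor polynomial of degree $J$ of $G$, evaluated at $\zeta_0$, is exactly \eqref{eq:resum}. By Cauchy's estimates, it differs from $\Phi(\theta)$ by at most $e^{Ch}\zeta_0^{J+1}/(1-\zeta_0)$. Since $\zeta_0<1$ is a constant, this is at most $e^{-h}$ when $C_4$ is large.

\emph{Errors in the moments.} The Taylor coefficients of $\operatorname{artanh}$ are nonnegative, and $\delta\operatorname{artanh}\zeta_0=1$. Hence $0\le\chi_j\le1$. As $\bar v_i\le CN$, the expression \eqref{eq:resum} is a linear combination of moments of $V/N$ whose coefficients have total modulus at most $(CN)^J$.

Take $C_5\ge C_4$. If extrapolation is used, then $J\le m\le N$. By Theorem~\ref{th:cutoff}, the error of each moment is then at most
\[
(CJ)^J2^{-m}+22^m2^{-6m}\le(CN)^J2^{-m}.
\]
The last bound also holds when $N<am$. For $C_5$ large, these errors are small enough to find the integers $\bar v_i$, and they change \eqref{eq:resum} by at most $e^{-h}$. Arithmetic with polynomially many bits keeps the rounding error below $e^{-h}$ as well.

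\emph{Total error and cost.} Every Fourier coefficient, including the discarded ones, is now known within $3e^{-h}$. Since $|\Theta|=|\Bx|$, we have $|\hat p-p_0|\le3e^{-h}$ on $\Bx$. The total $\ell^1$ error is at most $(2d+3|\Bx|)e^{-h}$. As $|\Bx|\le(CNh)^d$, this is at most $2^{-B}$ for $C_1$ large.

The populations used have size at most $2am$. There are at most $(J+1)^d$ moments for each of them, and at most $(2C_3h+1)^d$ retained frequencies. This gives the stated bounds.
\end{proof}

\bigskip
\noindent\textbf{Theorem~\ref{th:main}} (model checking in polynomial time).

\begin{proof}
Replace the model by that of Proposition~\ref{pr:refine}, and give it the independent start $x=\x_0/N$. Let $E_0$ be the event that the initial counts equal $\x_0$. The vector $\x_0$ is a mode of this multinomial law, and there are at most $(N+1)^{|S_0|}$ possible vectors. Hence
\[
\P(E_0)\ge(N+1)^{-|S_0|}.
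\]
Given $E_0$, the counts have the same law as in the model started from $\x_0$, by symmetry of the agents. It therefore suffices to compute
\[
\P(E_0),\qquad\P(E_0,\ K_l\in I_l\text{ for all }l),\qquad\E\big[K_l/N;\ E_0,\ 0\le K_l\le N\big]
\]
within $2^{-B-2}(N+1)^{-|S_0|}$, and then to divide. By Proposition~\ref{pr:refine} and the identity $X_{s_*}=N-\sum_{s\ne s_*}X_s$, each of these quantities has the form $\sum_{z\in P\cap\Z^d}f(z)\P(V=z)$. Here $P$ is a rational polyhedron, $f$ is affine with $0\le f\le1$ on $P$, and both have descriptions of length $O(\log N)$.

Apply Theorem~\ref{th:collective} with precision $B'=B+|S_0|\lceil\log(N+1)\rceil+3$. Theorem~\ref{th:fold} supplies all the required moments in time polynomial in $B+\log N$. It remains to sum $f\hat p$ over $P\cap\Bx$ within $2^{-B'}$.

For $z\in\Bx$ and $\theta\in\Theta_0$, we have $|\theta\cdot(z-\bar v)|\le\pi dC_3h$. Truncate the exponential series at a sufficiently large degree $O(h)$, and round the coefficients to polynomially many bits. This replaces $\operatorname{Re}\hat p$ on $\Bx$ by a polynomial with rational coefficients, with uniform error at most $2^{-B'}/|\Bx|$.

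We now use the following published result \cite{Bar94,DHKW}. In fixed dimension, the sum of a polynomial with rational coefficients over the integer points of a rational polytope can be computed exactly, in time polynomial in the degree and in the bit size of the input. Since $d$ is fixed, this completes the algorithm.
\end{proof}

\bigskip
\noindent\textbf{Corollary~\ref{cor:exact}} (exact verdicts for almost all thresholds).

\begin{proof}
For each $N$ there are at most $(N+1)^{|S_0|+2}$ inputs. The thresholds within $(N+1)^{-|S_0|-4}$ of one of the corresponding probabilities form a set of measure at most $2(N+1)^{-2}$. By the Borel--Cantelli lemma, almost every $p$ lies in finitely many of these sets. Almost every $p$ also differs from all of the countably many probabilities.

For such a $p$ there is $c_p>0$ such that
\[
|\P_{\x_0}(K\in I)-p|\ge c_p(N+1)^{-|S_0|-4}
\]
for every input. Run the algorithm of Theorem~\ref{th:main} with $B=1,2,\dots$, reading $B$ digits of $p$ each time, until the two enclosing intervals are disjoint. The verdict is then correct, and it is reached with $B=O(\log N+\log(1+1/c_p))$.
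\end{proof}

\end{document}
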